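# Local Generalized Method of Moments Without the Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functions of a $d$ vector $Z$, defined by moment restrictions conditional on $Z$, are estimated when the Jacobian of the moments may lose rank at unknown values of $Z$. The functions are assumed identified and of known smoothness $\beta>1$. The Jacobian is assumed smooth and may degenerate to any order below $\beta$, or to any order below its own smoothness if the moments are linear. Under regularity conditions, one estimator attains the local minimax $L_p$ rate at every such distribution, for every finite $p$. When rank is lost transversally, which is the generic way, the rate depends on the degree of overidentification. One surplus moment then gives the $L_2$ rate of nonparametric regression, and, for $\beta>1+d/2$, the mean of the functions is root-$n$ estimable if and only if there are at least two surplus moments.

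JEL Codes: C14, C13, C26. Keywords: Generalized Method of Moments, Conditional Moments, Rank Condition, Overidentification, Minimax Rates.

Let $W_1,\dots,W_n$ be independent draws of a random vector $W$, and let $Z$ be a subvector of $W$ with support $\mathcal Z=[0,1]^d$. A known function $g$ with $m$ components defines a vector $q_0$ of $k\le m$ unknown functions through

$$M_0(q_0(z),z)=0\ \text{ for all } z,\qquad M_0(\theta,z)=E[g(\theta,W)\mid Z=z]. \tag{1}$$

Lewbel (2007) estimates $q_0(z)$ by applying Hansen's (1982) Generalized Method of Moments (GMM) to the observations near $z$. His limiting variance requires the Jacobian $R_0(z)=\partial_\theta M_0(q_0(z),z)$ to have rank $k$. Full rank is also required by the local linear estimators of Su, Murtazashvili, and Ullah (2013) and Bravo (2026), and by the forests of Athey, Tibshirani, and Wager (2019). Scheidegger, Guo, and Bühlmann (2025) give pointwise confidence sets that are more robust to weak instruments, while maintaining relevance at the point of interest.

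The rank condition is far more restrictive here than in ordinary GMM. Rank deficient $m\times k$ matrices form a set of codimension

$$\ell=m-k+1 .$$

One matrix can be expected to miss this set. A family of matrices indexed by $z$ can cross it as soon as $d\ge\ell$, and a transversal crossing survives all small perturbations. For example, let $Y=q_{01}(Z)+q_{02}(Z)X+\varepsilon$, with a constant and $\ell$ excluded instruments $T$. Rank is lost wherever $\mathrm{Cov}(T,X\mid Z=z)=0$. With one instrument, this happens whenever the first stage changes sign. Local GMM is then a ratio whose estimated denominator passes through zero.

Nonlinear moments add a second difficulty. Take $d=m=2$, $k=1$, $u=\theta-q_0(z)$ and $x=z-z^*$, and let $M_0=(u^2+x_1u,\ x_2u)^T$. Along the line $x_2=0$ there is a false root $u=-x_1$, which meets the true root at $z^*$. Solving the moments one point at a time cannot separate the two, although $q_0$ is the only continuous solution of (1).

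This paper determines how well $q_0$ can be estimated in such models. Assuming smoothness, identification, and a bound on the order to which $R_0$ degenerates, Theorem 1 bounds the error of a new local GMM estimator at every $z$. Under a further regularity condition, Theorem 2 shows that the resulting $L_p$ rate is the local minimax rate. Theorems 3 and 4 evaluate the rates for $q_0$ and, given enough smoothness, for its mean, when rank is lost transversally. Surplus moments affect only the variance in the usual theory. Here they change the rate of convergence.

The closest results concern scalar regression with a design density or a known multiplier that vanishes: Gaïffas (2005), Pensky (2013), Antoniadis, Pensky, and Sapatinas (2014), and Schmidt-Hieber and Zamolodtchikov (2024). Location dependent bandwidths, and exponents like those of Theorem 3 with $d=m=k=1$, come from that literature. In the present problem the multiplier is a matrix with a moving null space, it depends on the unknown function, and the equations can have several roots.

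Slow rates for averages with small denominators are studied by Khan and Tamer (2010). Graham and Powell (2012) find them in just identified random coefficient panels, where the nearly singular matrix is observed, and Sasaki and Ura (2021) extrapolate over such observations with local polynomials. Theorem 4 builds on both ideas. Sargan (1983) and Stock and Wright (2000) treat singular or weak Jacobians in parametric models, and Han, Lane, and Sokullu (2026) treat drifting operators in nonparametric instrumental regression. I know of no earlier minimax theory for the general model (1) without the rank condition.

To motivate the results, consider a window of side $h$. A polynomial approximates a $\beta$-smooth function there with error $h^\beta$. The sample moments have error $(nh^d)^{-1/2}$, which becomes $(nh^d)^{-1/2}/s$ after solving equations of strength $s$. The two errors balance when $s=(nh^{2\beta+d})^{-1/2}$. The question is what $s$ should be when $R_0$ rotates and loses rank inside the window. It turns out to be the median, over the window, of the least singular value of $R_0$.

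Write $|\cdot|$ for the Euclidean or operator norm and $\sigma(F)=\min_{|v|=1}|Fv|$. Let $\|\cdot\|_I$ and $\|\cdot\|$ be suprema over $I$ and over $\mathcal Z$, and $\|\cdot\|_p$ the Lebesgue $L_p$ norm. The Hölder norm $\|\cdot\|_{C^\beta}$ bounds the derivatives of order below $\beta$ and the Hölder constant, with exponent $\beta+1-\lceil\beta\rceil$, of the highest of them. A cube $I$ always means a dyadic subcube of $\mathcal Z$, with side $h_I$. The symbol $\asymp$ means equality up to constant factors.

Fix $\beta>1$, $L>0$, and a compact convex set $\Theta\subset\mathbb R^k$. The parameter space is $\mathcal Q=\{q:\mathcal Z\to\Theta,\ \|q\|_{C^\beta}\le L\}$. The smoothness of the Jacobian is $\alpha$. In general $\alpha=\beta$, but if $g$ is affine in $\theta$ then any $\alpha\ge\beta$ is allowed. For a distribution $P$ and a function $q$, define $M$ and $R$ as $M_0$ and $R_0$ were defined above.

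Assumption A1. The pair $(P,q)$ satisfies the following for a constant $K$. The density of $Z$ lies between $1/K$ and $K$. On an open convex neighborhood of $\Theta$, $g$ is twice continuously differentiable in $\theta$, and $g$ and these derivatives are bounded by $G(W)$, where $E[e^{G/K}\mid Z=z]\le K$ for all $z$. For $\theta\in\Theta$, $M(\theta,z)$ is $K$-Lipschitz in $z$. Finally, $q\in\mathcal Q$, $M(q(z),z)=0$ for all $z$, and $\|R\|_{C^\alpha}\le K$.

The remaining assumptions concern only the pair $(P_0,q_0)$ at which risk is evaluated. Let $\sigma_0(z)=\sigma(R_0(z))$. Let $s_I$ be its median on $I$, that is, the least $t$ such that $\sigma_0\le t$ on at least half of $I$.

Assumption A2. The function $q_0$ is the only solution of (1) in $\mathcal Q$.

Assumption A3. For some $\kappa\in[0,\alpha)$ and $c_0>0$, every cube satisfies $s_I\ge c_0h_I^\kappa$.

Assumption A2 permits several roots at a given $z$. Assumption A3 replaces the rank condition, which is the case $\kappa=0$. The next assumption is used only for lower bounds.

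Assumption A4. The function $q_0$ takes values in the interior of $\Theta$, and $\|q_0\|_{C^\beta}<L$. There is a bounded $m$ vector $b(W)$ with $E_0[b\mid Z=z]=0$ such that $B(\theta,z)=E_0[g(\theta,W)b(W)^T\mid Z=z]$ is nonsingular at $\theta=q_0(z)$ for every $z$. The functions $M_0$, $B$, $\partial_\theta M_0$ and $\partial_\theta B$ are $C^\beta$ on $\Theta\times\mathcal Z$. If $\alpha>\beta$, then $B$ does not depend on $\theta$.

If $g$ is bounded, the choice $b=g(q_0(Z),W)$ makes $B(q_0(z),z)$ the conditional variance of the moments. If $g=T(Y-X^T\theta)$ with bounded variables, the choice $b=T(Y-E_0[Y\mid T,X,Z])$ makes $B$ free of $\theta$.

For $N\in\{n,\ n/\log n\}$, define

$$\nu_N(h)=(Nh^{2\beta+d})^{-1/2},\qquad h_N(z)=\max\{h_I:\ z\in I,\ s_I<\nu_N(h_I)\}. \tag{2}$$

Since $c_0h_I^\kappa\le s_I\le C$,

$$cN^{-1/(2\beta+d)}\le h_N(z)\le CN^{-1/(2\beta+2\kappa+d)}. \tag{3}$$

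Let $\rho_n=n^{-1/(2\beta+2\alpha+d)}$. Risk is measured over the set $\mathcal N_n$ of pairs $(P,q)$ that satisfy Assumption A1 and

$$\|q-q_0\|+\sup_{\Theta\times\mathcal Z}|M-M_0|\le\rho_n^\beta,\qquad \|R-R_0\|\le\rho_n^\alpha .$$

By (3), the radius $\rho_n^\beta$ exceeds $\|h_N^\beta\|$ by a power of $n$.

The estimator has two steps. In the first, let $\widehat M(\theta,z)$ be the average of $g(\theta,W_i)$ over the cube of side $\asymp n^{-1/(d+2)}$ that contains $z$. Let $\widetilde q$ minimize $\sup_z|\widehat M(q(z),z)|$ over $q\in\mathcal Q$. This is local GMM solved jointly in $z$.

The second step refines $\widetilde q$ from coarse cubes to fine ones. Let $r=\lceil\alpha\rceil-1$ and $E_I[U]=(nh_I^d)^{-1}\sum_{i:Z_i\in I}U_i$. Begin by visiting each cube of side $h_0\asymp\exp(-\sqrt{\log n})$, carrying the Taylor polynomial of $\widetilde q$ at its center. A visit to a cube $I$, carrying a polynomial $\varphi$, proceeds as follows.

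1. Regress $\partial_\theta g(\varphi(Z_i),W_i)$ on polynomials of degree $r$ in $Z_i$ within $I$. Call the fit $\widehat R$, and let $\widehat s_I$ be the median of $\sigma(\widehat R)$ on $I$.

2. If $\widehat s_I<\nu_N(h_I)/2$ or $nh_I^{2\beta+d}<1$, stop. On $I$, let $\widehat q$ be the projection of $\varphi$ onto $\Theta$, and put $\widehat h=h_I$.

3. Otherwise, with $\mathrm{adj}$ denoting the adjugate, form the polynomials
$$D=\det(\widehat R^T\widehat R),\qquad A=\mathrm{adj}(\widehat R^T\widehat R)\,\widehat R^T. \tag{4}$$
Let $\varphi^+$ be the vector of polynomials of degree at most $r$ that solves the linear equations
$$E_I\big[\psi(Z)\{A(Z)g(\varphi(Z),W)+D(Z)(\varphi^+-\varphi)(Z)\}\big]=0 \tag{5}$$
for all scalar polynomials $\psi$ of degree at most $r$. Visit the $2^d$ children of $I$, carrying $\varphi^+$.

If any operation is undefined, return an arbitrary element of $\mathcal Q$. The estimator uses $\mathcal Q$ and $\alpha$. It does not use $\kappa$, $K$, or the location of the rank failures.

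Equation (5) is a Newton step with instruments taken from Cramer's rule. Since $A\widehat R=DI_k$, all directions of $\theta$ receive the same scalar weight $D\ge0$. Approximation error in a well identified direction is therefore not magnified in a poorly identified one. Unlike the generalized inverse $A/D$, the matrix $A$ has no poles. Shrinking the window gradually, much as in Moser's (1966) smoothed Newton iteration, keeps the estimator on the true root.

THEOREM 1: Let $(P_0,q_0)$ satisfy Assumptions A1 to A3, and fix $1\le p<\infty$ and $a>0$. For large $n$ the following hold uniformly over $(P,q)\in\mathcal N_n$.

(a) If $N=n$, then $(E|\widehat q(z)-q(z)|^p)^{1/p}\le Ch_n(z)^\beta$ for every $z$.

(b) If $N=n/\log n$, then with probability at least $1-n^{-a}$, for all $z$ simultaneously, $|\widehat q(z)-q(z)|\le C\widehat h(z)^\beta$ and $\widehat h(z)\le Ch_N(z)$.

By (b), the band of radius $\widehat h(z)^\beta\log\log n$ around $\widehat q(z)$ covers $q$ with probability tending to one, including at points of rank failure.

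Define the local minimax risks, with infima over all estimators,

$$\mathcal R_{n,p}=\inf_{\bar q}\sup_{\mathcal N_n}\big(E\|\bar q-q\|_p^p\big)^{1/p},\qquad \mathcal R_{n,\infty}=\inf_{\bar q}\sup_{\mathcal N_n}E\|\bar q-q\| .$$

THEOREM 2: Let $(P_0,q_0)$ satisfy Assumptions A1 to A4, and let the constant $K$ defining $\mathcal N_n$ be large enough. Then for every $1\le p<\infty$,

$$\mathcal R_{n,p}\asymp\|h_n^\beta\|_p ,$$

and $\widehat q$ with $N=n$ attains this rate.

No logarithmic factor is lost. The rate is the one that could be achieved if $R_0$ were known, and nonlinearity of the moments does not affect it.

To see how much the assumptions cover, suppose $R_0(z)$ has a null space of dimension $j\ge1$. Let the columns of $U_1$ and $U_2$ be orthonormal bases of the null spaces of $R_0(z)^T$ and $R_0(z)$. Call $R_0$ *transversal* if, at every such $z$, the matrices $U_1^T(\partial R_0(z)/\partial z_i)U_2$, $i=1,\dots,d$, span all $(m-k+j)\times j$ matrices. In the instrumental variables example, this says that $\mathrm{Cov}(T,X\mid Z=z)$ has a derivative of rank $\ell$ at each of its zeros.

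PROPOSITION 1: Let $(P_0,q_0)$ satisfy Assumption A1.

(a) If $g$ is affine in $\theta$, and $R_0$ is real analytic on a neighborhood of $\mathcal Z$ with rank $k$ at one point, then Assumption A2 holds, and Assumption A3 holds for all large enough $\alpha$.

(b) If $R_0$ is transversal, then Assumption A3 holds with $\kappa=1$, and $\mathrm{vol}\{\sigma_0\le t\}\le Ct^\ell$. If $R_0$ also loses rank at an interior point, then $d\ge\ell$ and $\mathrm{vol}\{\sigma_0\le t\}\asymp t^\ell$ for small $t$.

(c) Let $\alpha\ge2$, and replace $M_0$ by $M_0+H(z)(\theta-q_0(z))$, where $H(z)=H_0+\sum_iz_iH_i$. For Lebesgue almost every $(H_0,\dots,H_d)$ the new Jacobian is transversal and, if $m>k$, the new moments satisfy Assumption A2.

Part (c) is a version of Thom's transversality theorem (see Golubitsky and Guillemin 1973), and it is the sense in which the word generic is used here. A particular $g$ may restrict the Jacobian so that it is not transversal. Theorems 1 and 2 do not require transversality.

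THEOREM 3: Let $(P_0,q_0)$ satisfy Assumptions A1, A2 and A4, with $K$ large enough. Suppose $R_0$ is transversal and loses rank at an interior point. Put $p^*=(m-k+1)(1+d/(2\beta))$. Then for $1\le p<\infty$,

$$\mathcal R_{n,p}\asymp\begin{cases}n^{-\beta/(2\beta+d)}, & p<p^*,\\ n^{-\beta/(2\beta+d)}(\log n)^{1/p}, & p=p^*,\\ n^{-(\beta+\ell/p)/(2\beta+d+2)}, & p>p^*.\end{cases}$$

Also $\mathcal R_{n,\infty}\asymp n^{-\beta/(2\beta+d+2)}$ if $d=\ell$, and $\mathcal R_{n,\infty}\asymp(\log n/n)^{\beta/(2\beta+d+2)}$ if $d>\ell$.

The first line is Stone's (1982) rate for nonparametric regression. Since $p^*>2$ whenever $m>k$, one surplus moment gives that rate in $L_2$, whatever $d$ and $\beta$ are. An exactly identified model loses it when $\beta\ge d/2$. With $\beta=2$ and $d=1$, for instance, one sign change in the first stage turns $n^{-2/5}$ into $n^{-5/14}$. In the uniform norm, a transversal rank failure costs as much as two extra covariates.

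Often the object of interest is the average $\tau=E[q(Z)]$.

THEOREM 4: Under the conditions of Theorem 3, if $\beta>1+d/2$, then

$$\inf_{\bar\tau}\sup_{\mathcal N_n}\big(E|\bar\tau-\tau|^2\big)^{1/2}\asymp\begin{cases}n^{-(\beta+1)/(2\beta+3)}, & m=k,\\ (\log n/n)^{1/2}, & m=k+1,\\ n^{-1/2}, & m\ge k+2.\end{cases}$$

In the instrumental variables example, when the first stage vanishes transversally, root-$n$ estimation of the average coefficients thus takes three excluded instruments. The threshold resembles Kinal's (1980) finding that two stage least squares has a finite variance only with two overidentifying restrictions. Both reflect the integrability of an inverse squared singular value.

These theorems give rates for known smoothness. They do not give exact constants or limiting distributions, and they do not cover nonlinear models with $\kappa\ge\beta$, where second derivatives of the moments can matter as much as first derivatives.

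In the proofs, $n$ is large, and $c$ and $C$ are positive constants that do not depend on $n$, on the cube, or on the element of $\mathcal N_n$. Write $h$ for $h_I$. Put $\iota=0$ if $g$ is affine in $\theta$ and $\iota=1$ otherwise, so that $\iota h^\beta\le h^\alpha$. I use repeatedly that the median of $\sigma(F)$ on $I$ changes by at most $\|F-F'\|_I$ when $F$ is replaced by $F'$.

LEMMA 1: Let $I$ be a cube. Constants here depend only on dimensions and degrees.

(a) A scalar or matrix polynomial $F$ satisfies $|F|\ge c\|F\|_I$ outside a subset of $I$ of relative volume $1/5$. In particular, $\|F_1F_2\|_I\ge c\|F_1\|_I\|F_2\|_I$ for scalar polynomials.

(b) Let $F$ be an $m\times k$ polynomial matrix, let $s$ be the median of $\sigma(F)$ on $I$, and form $D$ and $A$ from $F$ as in (4). If $s>0$, then $\|A\|_I\le C\|D\|_I/s$. For any $s\ge0$ there is a polynomial $k$ vector $v$, of bounded degree, with $\|v\|_I=1$ and $\|Fv\|_I\le Cs$.

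PROOF: Part (a) is the multivariate Remez inequality (Brudnyi and Ganzburg 1973), applied to the largest entry of $F$.

For (b), suppose first that $D\not\equiv0$. Where $D>0$, the matrix $A/D$ is the generalized inverse of $F$. Hence $\sigma(F)=D/|A|$, and $FA/D$ is an orthogonal projection. Applying (a) to $D$ and to $A$ gives $\sigma(F)\asymp\|D\|_I/\|A\|_I$ on three fifths of $I$. Therefore $s\asymp\|D\|_I/\|A\|_I$. Choose a unit vector $y$ with $\|Ay\|_I=\|A\|_I$, and put $v=Ay/\|A\|_I$. Then $\|Fv\|_I\le\|D\|_I/\|A\|_I\le Cs$.

If $D\equiv0$, then $s=0$. Apply the first case to $F+\epsilon F_1$, with $F_1$ a constant matrix of rank $k$. This matrix has $D\not\equiv0$ for all small $\epsilon>0$. A subsequential limit of the resulting vectors $v$ as $\epsilon\to0$ has norm one and satisfies $Fv=0$. ∎

LEMMA 2: Under Assumptions A1 to A3, every $q\in\mathcal Q$ satisfies
$$\|q-q_0\|^{1+\kappa/\beta}\le C\mu,\qquad\text{where }\mu=\sup_z|M_0(q(z),z)|.$$

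PROOF: Let $u=q-q_0$ and $e=\|u\|>0$. Taylor expansion gives $|R_0u|\le\mu+C\iota e^2$. On at least half of any cube, $\sigma_0\ge c_0h^\kappa$, and there $|u|\le C(\mu+\iota e^2)h^{-\kappa}$. The function $u$ is within $Ch^\beta$ of a polynomial on the cube. Lemma 1(a) therefore gives, for every dyadic $h$,

$$e\le C_1h^\beta+C(\mu+\iota e^2)h^{-\kappa}.$$

Take the largest dyadic $h\le1$ with $C_1h^\beta\le e/2$. This yields $e^{1+\kappa/\beta}\le C(\mu+\iota e^2)$. When $\iota=1$ we have $\kappa<\beta$, so the last term can be absorbed if $e$ is below a fixed threshold. Above that threshold, $\mu$ is bounded away from zero, by Assumption A2 and compactness of $\mathcal Q$ in the uniform norm. ∎

PROOF OF THEOREM 1: Fix $(P,q)\in\mathcal N_n$. Let $\pi_I$ be the Taylor polynomial of $q$ on $I$, so that $\|q-\pi_I\|_I\le Ch^\beta$. Let $\zeta=\partial_\theta g(q(Z),W)-R(Z)$.

*Sampling errors.* Consider the cubes with $nh^d\ge(\log n)^2$, of which there are at most $2n$. Let $\psi$ range over the monomials of degree at most $(2k+2)r$ in coordinates that rescale $I$ to the unit cube. Let $U$ range over the entries of

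$$1,\qquad G,\qquad g(q(Z),W),\qquad \zeta,\qquad h^{-\beta}\zeta\,(q-\pi_I)(Z).$$

The last three have conditional mean zero. Define $\xi_I$ as $\sqrt{nh^d}$ times the largest absolute deviation of $E_I[\psi U]$ from its expectation.

The variables $\psi U1\{Z\in I\}$ have $j$th absolute moments at most $j!\,C^jh^d$. Bernstein's inequality gives

$$\Pr(\xi_I>Cx)\le C\exp\{-\min(x^2,\ x\sqrt{nh^d})\}.$$

Hence every fixed moment of $\xi_I$ is bounded. Also, with probability at least $1-n^{-a}/2$, we have $\xi_I\le C\sqrt{\log n}$ for all these cubes. On that event, by equivalence of norms on polynomials,

$$E_I[1+G]\le C,\qquad E_I[\psi]\ge c\|\psi\|_I \tag{6}$$

for every polynomial $\psi\ge0$ of degree at most $(2k+2)r$.

The same inequality on a grid of mesh $1/n$ in $\Theta$, together with the Lipschitz bounds in $\theta$ and $z$, gives

$$\sup_{\Theta\times\mathcal Z}|\widehat M-M|\le\epsilon_n=Cn^{-1/(d+2)}\sqrt{\log n}$$

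outside a further event of probability $n^{-a}/2$. Work on the event where all these bounds hold.

*The first step.* The criterion at $q$ is at most $\epsilon_n$. Hence $\sup_z|M_0(\widetilde q(z),z)|\le2\epsilon_n+\rho_n^\beta$. By Lemma 2, $\|\widetilde q-q\|\le n^{-c}$, which is $o(h_0^\beta)$.

*The induction hypothesis.* I claim that at every visit

$$e:=\|\varphi-q\|_I\le h^\beta\log n. \tag{7}$$

This holds on the starting cubes. Suppose it holds at a visit to a cube with $nh^{2\beta+d}\ge1$. Since $h\le h_0$, any positive power of $h$ times any power of $\log n$ tends to zero uniformly. In particular, $\varphi$ stays in the domain of $g$.

*The stopping rule.* By (6), the least squares fit of a variable $U$ has supremum at most $C\max_\psi|E_I[\psi U]|$. Now $\partial_\theta g(\varphi(Z),W)=R(Z)+\zeta+O(\iota Ge)$, and $R$ is within $Ch^\alpha$ of a polynomial of degree $r$. Therefore

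$$\|\widehat R-R\|_I\le C\{h^\alpha+\iota e+\xi_I(nh^d)^{-1/2}\}. \tag{8}$$

Write $\nu=\nu_N(h)$, and note that $(nh^d)^{-1/2}\le h^\beta\nu$. Then

$$|\widehat s_I-s_I|\le Ch^\alpha\log n+Ch^\beta\nu\sqrt{\log n}+\rho_n^\alpha .$$

For every $h$, we have $h^\kappa+\nu\ge n^{-\kappa/(2\beta+2\kappa+d)}$. The quantity $\rho_n^\alpha$ is of smaller order than this, because $\kappa<\alpha$. The right side above is thus $o(h^\kappa+\nu)$, and Assumption A3 gives $|\widehat s_I-s_I|\le(s_I+\nu)/8$. It follows that

$$\widehat s_I<\nu/2\ \Rightarrow\ s_I<\nu,\qquad\quad \widehat s_I\ge\nu/2\ \Rightarrow\ \widehat s_I\ge s_I/2\ge c_0h^\kappa/2. \tag{9}$$

By (2), (3) and (9), a cube at which the algorithm stops, for either reason, has $h\le Ch_N(z)$ for all $z\in I$. In particular, it does not stop at a starting cube.

*The update.* Suppose the algorithm does not stop at $I$. Write $g(\varphi(Z),W)=\widehat R(\varphi-q)+\omega$, where

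$$\omega=g(q(Z),W)+\zeta(\varphi-\pi_I)+\zeta(\pi_I-q)+(R-\widehat R)(\varphi-q)+O(\iota Ge^2).$$

The polynomial $\varphi-\pi_I$ is bounded on $I$. So for every polynomial $\psi$ of degree at most $2kr$, (6) and (8) give

$$|E_I[\psi\omega]|\le C\|\psi\|_I\,\Omega,\qquad \Omega=\xi_I(nh^d)^{-1/2}+eh^\alpha+\iota e^2 .$$

By (6) and Lemma 1(a), $E_I[D|\Delta|^2]\ge c\|D\|_I\|\Delta\|_I^2$ for every polynomial vector $\Delta$ of degree at most $r$. Thus (5) has a unique solution. Take $\Delta=\varphi^+-\pi_I$. Since $A\widehat R=DI_k$, equation (5) implies

$$E_I[D|\Delta|^2]=E_I[D\Delta^T(q-\pi_I)]-E_I[\Delta^TA\omega].$$

Hence $\|\Delta\|_I\le Ch^\beta+C\Omega\|A\|_I/\|D\|_I$. By Lemma 1(b), this is at most $Ch^\beta+C\Omega/\widehat s_I$.

Because $\widehat s_I\ge\nu/2$, the first term of $\Omega/\widehat s_I$ is at most $2h^\beta\xi_I\sqrt{N/n}$. By (7) and (9), the other two terms are at most $Ch^{\beta+\alpha-\kappa}(\log n)^2=o(h^\beta)$. Therefore

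$$\|\varphi^+-q\|_I\le Ch^\beta\big(1+\xi_I\sqrt{N/n}\big). \tag{10}$$

The right side is at most $Ch^\beta\sqrt{\log n}$, which proves (7) for the children of $I$.

*Conclusion.* Projection onto $\Theta$ does not increase the error. So the error at $z$ is bounded by (10) for the parent of the final cube containing $z$. That parent has side $2\widehat h(z)\le Ch_N(z)$. With $N=n/\log n$ this proves (b).

With $N=n$, the error is at most the sum of $Ch_I^\beta(1+\xi_I)$ over the cubes $I\ni z$ with $n^{-1/(2\beta+d)}\le h_I\le Ch_n(z)$. Minkowski's inequality and a geometric sum bound the $p$th moment norm of this by $Ch_n(z)^\beta$. Taking $a=p$ makes the exceptional event negligible, since $\Theta$ is bounded. This proves (a). ∎

LEMMA 3: Assume A1 and A4, with $K$ large enough. Suppose $\|u\|_{C^\beta}$ is below a small constant and $\|u\|=o(\rho_n^\beta)$. Then there is a distribution $P_u$, with the same marginal for $Z$ as $P_0$, such that $(P_u,q_0+u)\in\mathcal N_n$. For $u=0$ it is $P_0$. If $u'$ is another such function, equal to $u$ outside a set $S$ and to zero on $S$, then the Kullback–Leibler divergence satisfies

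$$KL(P_u^n,P_{u'}^n)\le Cn\int_S|M_0(q_0(z)+u(z),z)|^2dz .$$

PROOF: Let $q_u=q_0+u$, which lies in $\mathcal Q$, and define

$$\lambda(z)=-B(q_u(z),z)^{-1}M_0(q_u(z),z),\qquad dP_u=\{1+\lambda(Z)^Tb(W)\}\,dP_0 .$$

We have $|\lambda|\le C|M_0(q_u,z)|\le C|u|$. So the density ratio lies in $[1/2,3/2]$, and it has conditional mean one. The new moments are $M_0(\theta,z)+B(\theta,z)\lambda(z)$, which vanish at $\theta=q_u(z)$.

Since $\beta>1$, the class $C^\beta$ is closed under products and composition. Thus $\lambda$ and the new Jacobian have bounded $C^\beta$ norms. The moments and the Jacobian change by at most $C\|u\|$. If $\alpha>\beta$, the Jacobian does not change at all, because $g$ is affine and $B$ is free of $\theta$. Hence $(P_u,q_u)\in\mathcal N_n$.

The two density ratios agree outside $S$, and on $S$ the ratio for $u'$ is one. Bounding the divergence by the $\chi^2$ divergence finishes the proof. ∎

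Two standard testing bounds will be used (Tsybakov 2009, Chapter 2). If two distributions have divergence at most $1/2$, the two error probabilities of any test between them sum to at least $1/2$. If each of $J\ge2$ alternatives has divergence at most $(\log J)/10$ from a null distribution, every rule for selecting among the $J+1$ distributions has maximal error probability above a universal positive constant.

PROOF OF THEOREM 2: The upper bound follows by integrating Theorem 1(a).

For the lower bound, the maximal cubes with $s_I<\nu_N(h_I)$ form a finite partition $\Pi_N$ of $\mathcal Z$, and $h_N=h_I$ on each of them. For $I\in\Pi_N$, Assumption A3 gives $h^\alpha\le h^\kappa\le C\nu_N(h)$. Apply Lemma 1(b) to the Taylor polynomial of $R_0$ on $I$. This gives a polynomial vector $v_I$ with $\|v_I\|_I=1$ and $\|R_0v_I\|_I\le C\nu_N(h)$.

Fix a smooth function $\chi\ge0$, not identically zero, with compact support inside the unit cube, and let $\chi_I$ be its rescaling to $I$. For a small constant $\epsilon$, put $u_I=\epsilon h^\beta\chi_Iv_I$. By equivalence of norms on polynomials,

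$$\|u_I\|_p^p\ge c\epsilon^ph^{\beta p+d},\qquad \|u_I\|\ge c\epsilon h^\beta .$$

The supports are disjoint, so any sum of distinct $u_I$ has $C^\beta$ norm at most $C\epsilon$. By (3), its supremum is $o(\rho_n^\beta)$. Lemma 3 therefore applies to all such sums. On $I$,

$$|M_0(q_0+u_I,z)|\le|R_0u_I|+C\iota|u_I|^2\le C\epsilon h^\beta\nu_N(h)=C\epsilon(Nh^d)^{-1/2}.$$

So adding $u_I$ to a sum that omits it produces a divergence of at most

$$C\epsilon^2n/N. \tag{11}$$

Take $N=n$, choose $\epsilon$ so that (11) is at most $1/2$, and include each $u_I$ independently with probability $1/2$. This is Assouad's argument. Conditional on the other inclusions, the two point bound shows that the expected value of $\int_I|\bar q-q|^p$ is at least $c\|u_I\|_p^p$, for any estimator $\bar q$. Summing over $I$ gives

$$\mathcal R_{n,p}^p\ge c\sum_{I\in\Pi_n}h_I^{\beta p+d}=c\|h_n^\beta\|_p^p .\qquad ∎$$

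PROOF OF PROPOSITION 1: (a) The function $D_0=\det(R_0^TR_0)$ is analytic and not identically zero. So $R_0$ has rank $k$ almost everywhere, which gives Assumption A2 and $s_I>0$ for every cube. By compactness there is an integer $j$ such that, at every $z$, some derivative of $D_0$ of order at most $j$ exceeds $c$ in absolute value. On a cube, the Taylor polynomial of degree $j$ then has supremum at least $ch^j$, and the remainder is $O(h^{j+1})$. By Lemma 1(a), $D_0\ge ch^j$ on four fifths of every sufficiently small cube. Since $\sigma_0^2\ge cD_0$, Assumption A3 holds with $\kappa=j/2$.

(b) Extend $R_0$ to a $C^1$ function near $\mathcal Z$, and let it have nullity $j\ge1$ at $z^*$. In bases adapted to the two null spaces, write it in blocks, with $R_{11}(z^*)$ invertible of order $k-j$ and the other blocks zero at $z^*$. Let $S=R_{22}-R_{21}R_{11}^{-1}R_{12}$. Near $z^*$, elimination gives $\sigma_0\asymp\sigma(S)$. Transversality says that the derivative of $S$ at $z^*$ is onto. Hence $d\ge j(m-k+j)\ge\ell$, and the entries of $S$ can be completed to a $C^1$ coordinate system near $z^*$.

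If $\sigma(S)\le t$, some column of $S$ lies within $t\sqrt j$ of the span of the others. Conversely, if the first column lies within $t$ of the span of the others, then $\sigma(S)\le t$. That span has codimension $\ell$ for almost every $S$. By Fubini's theorem, $\{\sigma(S)\le t\}$ has relative volume at most $C(t/h)^\ell$ in any ball of radius $h$. In a fixed ball centered at zero, its volume is at least $ct^\ell$ for small $t$.

Changing coordinates and using compactness of $\mathcal Z$ gives $\mathrm{vol}\{z\in I:\sigma_0\le t\}\le C(t/h)^\ell h^d$ for all sufficiently small cubes. This implies $s_I\ge ch$ for those cubes, and $\mathrm{vol}\{\sigma_0\le t\}\le Ct^\ell$. The finitely many larger cubes then have $s_I>0$. An interior point $z^*$ supplies the matching lower bound on the volume.

(c) Transversality at $z$ depends only on the value and first derivatives of the Jacobian at $z$. Matrices of nullity $j$ have codimension $j'=j(m-k+j)$. If $j'\le d$, failure of the spanning condition has further codimension $d-j'+1$. So the bad combinations of value and derivatives form a finite union of manifolds of codimension at least $d+1$.

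A point $z$ and such a combination determine $(H_0,\dots,H_d)$. They do so through a locally Lipschitz map, because $\alpha\ge2$. The domain of this map has smaller dimension than its target, so its image is a null set.

Now let $m>k$ and fix $z$. A false root $\theta\ne q_0(z)$ requires $H(z)(\theta-q_0(z))=-M_0(\theta,z)$. This determines one column of $H(z)$ from $\theta$ and the other columns. Such matrices lie in finitely many locally Lipschitz images of sets of dimension $k+m(k-1)<mk$, and so form a null set. By Fubini's theorem, for almost every $H$ the root is unique at almost every $z$. Any continuous solution then equals $q_0$. ∎

PROOF OF THEOREM 3: The function $\sigma_0$ is Lipschitz, and $s_I\ge ch$ by Proposition 1(b). Hence $s_I\asymp\sigma_0(z)+h$ for $z\in I$. With $\bar h_N=N^{-1/(2\beta+d+2)}$, definition (2) gives

$$h_N(z)\asymp\{N(\sigma_0(z)+\bar h_N)^2\}^{-1/(2\beta+d)}. \tag{12}$$

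Since $\mathrm{vol}\{\sigma_0\le t\}\asymp t^\ell$, as $t\to0$,

$$J_\gamma(t):=\int(\sigma_0+t)^{-\gamma}dz\asymp\begin{cases}1,&\gamma<\ell,\\ \log(1/t),&\gamma=\ell,\\ t^{\ell-\gamma},&\gamma>\ell.\end{cases} \tag{13}$$

Thus $\|h_n^\beta\|_p^p\asymp n^{-p\beta/(2\beta+d)}J_\gamma(\bar h_n)$ with $\gamma=2p\beta/(2\beta+d)$. Theorem 2 gives the rates for finite $p$.

For the uniform norm, first let $d>\ell$ and $N=n/\log n$. Theorem 1(b) gives the upper bound $C\bar h_N^\beta$. By (12), $h_N\asymp\bar h_N$ on $\{\sigma_0\le\bar h_N\}$. So $\Pi_N$ contains at least $c\bar h_N^{\ell-d}\ge n^c$ cubes of side $\asymp\bar h_N$. The corresponding alternatives $u_I$ are separated from each other and from zero by $c\epsilon\bar h_N^\beta$. By (11), each has divergence at most $C\epsilon^2\log n$ from $P_0^n$. For small $\epsilon$, the second testing bound gives the matching lower bound.

Now let $d=\ell$ and $N=n$. One cube of $\Pi_n$ with side $\asymp\bar h_n$ and the two point bound give the lower bound $c\bar h_n^\beta$. For the upper bound, recall that the error is bounded by (10) for cubes having $h\le Ch_n(z)$ at some $z\in I$. By (12), such a cube has $h\le C\bar h_n$ and $\sigma_0\le C\nu_n(h)$ throughout. The number of such cubes with side $h$ is at most

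$$C\{\nu_n(h)/h\}^d=C(\bar h_n/h)^{d(2\beta+d+2)/2}.$$

Choose $p$ with $\beta p>d(2\beta+d+2)/2$. Summing the $p$th moments of (10) over all these cubes gives $E\|\widehat q-q\|^p\le C\bar h_n^{\beta p}$. ∎

PROOF OF THEOREM 4: *Upper bound.* Let $\delta=\bar h_n^\beta\log n$, and let $t$ be the largest dyadic number not exceeding $n^{-1/(2\beta+3)}$. The condition $\beta>1+d/2$ implies

$$\delta^2\log n=o(n^{-1/2}),\qquad \delta+\rho_n^\alpha=o(n^{-1/6})=o(t),\qquad nt^d\ge n^c .$$

Split the sample in half. On the first half, compute the estimator of Theorem 1(b), and let $\check q$ be a nearest element of $\mathcal Q$ in the uniform norm. On the same half, regress $\partial_\theta g(\check q(Z),W)$ on polynomials of degree $r$, within cubes whose side is the largest dyadic number not exceeding $\bar h_n$. Call the fit $\check R$. It is a polynomial on each cube of side $t$, because $n^{-1/(2\beta+3)}\le\bar h_n$. The bound (8) did not use that $\varphi$ is a polynomial. So with probability $1-O(n^{-2})$,

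$$\|\check q-q\|+\|\check R-R\|\le C\delta,\qquad \|\check R-R_0\|=o(t).$$

From now on, $E_I$ and the sample mean $E_n$ refer to the second half. With probability $1-O(n^{-2})$, every cube of side $t$ satisfies $E_I[1]\le C$ and the second inequality of (6). This event involves only the $Z_i$. Condition on the first half and on these $Z_i$, and suppose both events hold.

On each cube $I$ of side $t$, form $D$ and $A$ from $\check R$. Call $I$ strong if $\sigma(\check R)\ge t$ throughout, and there put $\Lambda=A/D$. Call the other cubes weak, and there put $\Lambda=\phi A$, where $\phi$ is the polynomial of degree at most $r$ solving

$$E_I[(1-\phi D)\psi]=0\quad\text{for all polynomials $\psi$ of degree at most } r .$$

The median of $\sigma(\check R)$ on $I$ is at least $ct$. As in the proof of Theorem 1, $\phi$ exists and $\|\phi\|_I\le C/\|D\|_I$. Lemma 1(b) then gives $|\Lambda|\le C/t$ on weak cubes. On those cubes $\sigma_0\le Ct$, so their total volume is at most $Ct^\ell$. On strong cubes $|\Lambda|=1/\sigma(\check R)$. In both cases $|\Lambda|\le C/(\sigma_0+t)$.

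The estimator is the projection onto $\Theta$ of

$$\widehat\tau=E_n[\check q(Z)-\Lambda(Z)g(\check q(Z),W)],$$

or an arbitrary point of $\Theta$ if this is undefined. With $u=\check q-q$ and $\check M(z)=M(\check q(z),z)$,

$$\widehat\tau-\tau=(E_nq-\tau)+E_n[(I_k-\Lambda\check R)u]+E_n[\Lambda(\check Ru-\check M)]-E_n[\Lambda\{g(\check q(Z),W)-\check M\}].$$

The first term has unconditional mean square $O(1/n)$.

In the second, $I_k-\Lambda\check R$ is zero on strong cubes. On weak cubes it equals $(1-\phi D)I_k$, which is bounded and empirically orthogonal to the Taylor polynomial of $u$. This term is therefore at most $Ct^{\beta+\ell}$.

The function $\sigma_0+t$ varies by a bounded factor on each cube, so $E_n|\Lambda|^\gamma\le CJ_\gamma(t)$ for $\gamma=1,2$. The third term is then at most $C\delta^2J_1(t)=o(n^{-1/2})$. The fourth has conditional mean zero and conditional variance at most $CJ_2(t)/n$.

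The mean squared error is thus at most $C\{t^{2\beta+2\ell}+J_2(t)/n\}$. By (13), this is the square of the stated rate in each of the three cases.

*Lower bound.* Keep the same $t$ if $\ell=1$, and take a dyadic $t\asymp n^{-1/(2\beta+4)}$ if $\ell\ge2$. In both cases $t=o(\rho_n)$, because $2\alpha+d>4$. Also, by (13),

$$\eta:=\epsilon\{nJ_2(t)\}^{-1/2}\le C\epsilon t^{\beta+2}.$$

For each cube of side $t$, let $\sigma_I$ be the value of $\sigma_0$ at its center. Let $v_I$ be a unit vector with $|R_0v_I|=\sigma_I$ at that center. Put

$$u=\eta\sum_I(\sigma_I+t)^{-2}\chi_Iv_I .$$

Then $\|u\|\le C\epsilon t^\beta$ and $\|u\|_{C^\beta}\le C\epsilon$, so Lemma 3 applies. On $I$,

$$|M_0(q_0+u,z)|\le C(\sigma_I+t)|u|+C|u|^2\le C\eta/(\sigma_I+t).$$

Hence $KL(P_u^n,P_0^n)\le Cn\eta^2J_2(t)=C\epsilon^2$, whatever signs are given to the $v_I$.

Each $v_I$ has a coordinate of absolute value at least $k^{-1/2}$. So there is one coordinate $i$ for which $\sum_It^d(\sigma_I+t)^{-2}|v_{I,i}|\ge cJ_2(t)$. Choose the signs so that every $v_{I,i}\ge0$. The $i$th coordinate of $\tau$ then differs between $P_u$ and $P_0$ by at least

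$$c\eta J_2(t)=c\epsilon\{J_2(t)/n\}^{1/2}.$$

For small $\epsilon$, the two point bound and (13) give the three lower bounds. ∎
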